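# THE REGION OF DISAGREEMENT OF TWO MAXIMUM LIKELIHOOD ESTIMATES OF A UNIMODAL DENSITY

Claude

*Autonomous unpublished manuscript*

Wegman showed that the MLE of a unimodal density with a modal interval of fixed length eventually coincides with the known-mode MLE outside any neighborhood of the limiting modal interval. We determine how far this can be improved when the density is positive and twice differentiable, with non-zero slope, at both ends of that interval. With probability one, for large $n$, the agreement stops short of the fitted interval on each side by at least $n^{-1/3}(\log n)^{-3-o(1)}$. The exponent 3 is exact and comes from planar Brownian motion in a wedge of angle $3\pi/4$. The smallest admissible neighborhood obeys a law of the iterated logarithm with an explicit constant.

**1. Introduction.** Let $f_n^*$ be the MLE of a unimodal density $f$ with known mode, and let $\hat f_n$ be the MLE among unimodal densities having a modal interval of fixed length $\varepsilon>0$. Wegman [13] gave conditions under which the fitted interval $[L_n,R_n]$ has a limit $[L,R]$. In [14], Lemma 2.1, he proved that if $f$ is strictly monotone near $L$ and $R$, then for each fixed $\eta>0$ the two estimates eventually agree outside $(L-\eta,R+\eta)$.

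We ask how fast $\eta$ may shrink, and whether the agreement can reach the fitted interval itself. Writing $\lambda$ for Lebesgue measure, put

$$\eta_n=\inf\{\eta\ge0:\hat f_n=f_n^*\text{ outside }(L-\eta,R+\eta)\},$$

$$D_n^-=\lambda\{x<L_n:\hat f_n(x)\ne f_n^*(x)\},\qquad D_n^+=\lambda\{x>R_n:\hat f_n(x)\ne f_n^*(x)\}.$$

Under the local smoothness and slope condition (2.1), we show that the almost sure lower envelopes of $n^{1/3}D_n^\pm$, $n^{1/3}(D_n^-+D_n^+)$ and $n^{1/3}\eta_n$ are powers of $\log n$ with exponents $-3$, $-1$ and $-\frac12$ (Theorem 4.1). These exponents depend neither on $f$ nor on $\varepsilon$. If the modal interval is held at $[L,R]$ instead of being fitted, $-3$ becomes $-1$. We also find the exact upper envelopes of $\eta_n$ and $D_n^\pm$ (Theorem 5.1), and the distance from $L$ at which Theorem 2.1 of [14], on equality of asymptotic distributions, breaks down (Corollary 5.1).

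Bickel and Fan [2] and Birgé [3] compared estimates with known and unknown mode through limit laws and $L_1$ risk. Dümbgen, Wellner and Wolff [6] proved a law of the iterated logarithm for the value of Grenander's estimate at a point, and Section 5 follows their plan. Section 4 uses the counting of Brownian cone points introduced by Evans [7]. Cator [4] used such points to show that two correlated Brownian motions have no common local maximum. We need a quantitative form of this fact which holds along the whole sample sequence. We know of no earlier lower bounds for the widths above.

**2. The fitted modal interval.** Throughout, the observations are independent with density $f$, which is unimodal at $M$. We assume that there are $L<M<R=L+\varepsilon$ and positive $v,a,b$ such that, as $t\to0$,

$$f(L+t)=v+at+O(t^2),\qquad f(R+t)=v-bt+O(t^2).\tag{2.1}$$

A normal density satisfies this for every $\varepsilon$. No boundedness or tail condition is imposed. Let $P,F$ be the distribution and distribution function, and let $P_n,F_n$ be their empirical versions. We have $f\ge v$ on $[L,R]$, $f\le v$ elsewhere, and $p=P[L,R]>v\varepsilon$. The letter $C$ denotes non-random constants which may change from line to line.

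We describe the estimates by their level sets, as in Polonik [11]. For $s>0$ let

$$e_n(t,s)=\max\{P_n[u,w]-s(w-u):u\le t,\ w\ge t+\varepsilon\}.$$

The optimal $u$ minimizes $F_n(u-)-su$ on $(-\infty,t]$, and the optimal $w$ maximizes $F_n(w)-sw$ on $[t+\varepsilon,\infty)$. Let $g_{n,t}$ be the MLE with modal interval $[t,t+\varepsilon]$. By Theorem 3.1 and Corollary 3.1 of [14], the set $[g_{n,t}>s]$ is the shortest optimal interval if $e_n(t,s)>0$, and is empty otherwise. Likewise, for $x<M$, we have $f_n^*(x)>s$ exactly when $x$ is at least the largest minimizer of $F_n(u-)-su$ on $(-\infty,M]$. The description to the right of $M$ is symmetric.

Since $\log x=\int_0^\infty(1_{[s<x]}-1_{[s<1]})\,ds/s$ and $\int_0^\infty\lambda[g_{n,t}>s]\,ds=1$,

$$\ell_n(t):=\int\log g_{n,t}\,dP_n=1+\int_0^\infty\{e_n(t,s)^+-1_{[s<1]}\}\frac{ds}{s}.\tag{2.2}$$

Here $e_n(t,s)^+=0$ for $s\ge1/\varepsilon$. Let $L_n$ be any measurable choice of a maximizer of $\ell_n$, so that $R_n=L_n+\varepsilon$ and $\hat f_n=g_{n,L_n}$. For comparison, put

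$$D_n^0=\lambda\{x<L:g_{n,L}(x)\ne f_n^*(x)\}.$$

Write $q_n(t)=P_n[t,t+\varepsilon]$ and $r=n^{-1/3}\log n$. Our first lemma says that the fitted interval holds nearly as many observations as Chernoff's modal interval [5].

LEMMA 2.1. *With probability one, $|L_n-L|<r$ for large $n$, and*

$$q_n(L_n)\ge\max_{|t-L|\le r}q_n(t)-O(r^3).$$

The proof uses a standard bound. With probability one, for large $n$, all intervals $I$ and all $\theta\in(0,1]$,

$$|P_n(I)-P(I)|\le\theta P(I)+C\log n/(n\theta).\tag{2.3}$$

To obtain it, apply Bernstein's inequality and the Borel–Cantelli lemma to the intervals whose ends are quantiles of orders $i/n$, and bracket the other intervals by these. Taking $\theta=h/\log n$ gives

$$|P_n(I)-P(I)|\le\{hP(I)+Ch^2\}/\log n,\qquad r\le h\le1.\tag{2.4}$$

PROOF OF LEMMA 2.1. We first show that $L_n\to L$. Define $e(t,s)$ as $e_n(t,s)$, with $P$ in place of $P_n$. Uniformly in $I$ we have $P_n(I)-P(I)\to0$, so $e_n-e\to0$ uniformly. For $s\le v$,

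$$e(t,s)\le\int(f-s)^+d\lambda=e(L,s).$$

Choose $d>0$ with $f\ge3v/4$ on $[L-d,R+d]$. An interval which does not contain $[L,R]$ misses $[L-d,L]$ or $[R,R+d]$. For $s\le v/2$ it therefore has $P(I)-s\lambda(I)\le e(L,s)-dv/4$. Hence, for large $n$, $e_n(t,s)\le e_n(L,s)$ for all $t$ and all $s\le v/2$.

For $s\ge v$ we have $e(L,s)\ge p-s\varepsilon$ and

$$e(t,s)\le p-s\varepsilon-\inf_{I\supset[t,t+\varepsilon]}\int_{I\triangle[L,R]}|f-v|\,d\lambda.$$

Fix $d'>0$. For $|t-L|\ge d'$ the infimum is bounded away from zero, because $I$ either misses $[L,R]$ or contains one of $[L-d',L]$ and $[R,R+d']$. By (2.2), for large $n$ we have $\ell_n(t)<\ell_n(L)$ for all such $t$. Thus $L_n\to L$.

Now put $h=\max(r,|L_n-L|)$, which tends to zero, and consider $|t-L|\le h$. By (2.1) and (2.4),

$$q_n(t)-q_n(L)=-\tfrac12(a+b)(t-L)^2+o(h^2).\tag{2.5}$$

Write $e_n(t,s)=q_n(t)-s\varepsilon+A(t,s)+A'(t,s)$, where

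$$A(t,s)=\max_{u\le t}\{P_n[u,t)-s(t-u)\}\ge0$$

and $A'$ is the corresponding term on the right. Let $c_0=4(a+b)$. We treat the left side in three ranges of $s$. The right side is symmetric.

(i) Let $s\le v-c_0h$. If $|u-L|\le h$, then (2.4) gives $P_n[L-2h,u)>s(u-L+2h)$. The minimum of $F_n(u-)-su$ on $(-\infty,t]$ is thus attained to the left of $L-h$. With the same fact on the right, $e_n(t,s)=e_n(L,s)$.

(ii) Let $|s-v|\le c_0h$. By (2.4),

$$A(t,s)\le\int_{-\infty}^{L+h}\{(1+h)f-s\}^+d\lambda+h^2=O(h^2),$$

since the integrand is $O(h)$ and vanishes to the left of $L-Ch$.

(iii) Let $v+c_0h\le s\le1/\varepsilon$ and $\theta=\varepsilon(s-v)/4$. On $(-\infty,t]$ we have $f\le v+2ah$, and hence $(1+\theta)f\le s$. By (2.3), $A(t,s)\le C\log n/\{n(s-v)\}$. The integral of this bound against $ds/s$ is $O(n^{-1}\log^2n)=O(h^3)$.

Substituting (i)–(iii) and (2.5) in (2.2), we obtain

$$\ell_n(t)-\ell_n(L)=\Phi(q_n(t))-\Phi(q_n(L))+O(h^3),\qquad\Phi(q)=\int_v^\infty(q-s\varepsilon)^+\frac{ds}s.$$

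Near $q=p$ the derivative $\Phi'(q)=\log\{q/(v\varepsilon)\}$ is bounded below by a positive number. Hence $q_n(L_n)\ge q_n(t)-O(h^3)$ for $|t-L|\le h$. By (2.5), this excludes $|L_n-L|=h$ for large $n$. So $h=r$, and the lemma follows. ∎

**3. A Brownian approximation.** For $|t|\le\log n$ define $Z_n=(X_n,Y_n)$ by

$$X_n(t)=n^{2/3}\{F_n((L+n^{-1/3}t)-)-F_n(L-)-vn^{-1/3}t\},$$

$$Y_n(t)=-n^{2/3}\{F_n(R+n^{-1/3}t)-F_n(R)-vn^{-1/3}t\}.$$

Put $\tau_n=n^{1/3}(L_n-L)$. Lemma 2.1 gives $|\tau_n|<\log n$ and

$$(X_n+Y_n)(\tau_n)\le\min(X_n+Y_n)+O(n^{-1/3}\log^3n).\tag{3.1}$$

Let $Q(t)=(at^2/2,\,bt^2/2)$. Let $B$ be a two-sided planar Brownian motion with $B(0)=0$ and independent coordinates of variance $v|t|$.

We use the theorem of Komlós, Major and Tusnády [9]. On a suitable probability space there are independent standard Brownian motions $\xi_i$ such that, with probability one,

$$\sup_x\Big|n\{F_n(x)-F(x)\}-\sum_{i\le n}\{\xi_i(F(x))-F(x)\xi_i(1)\}\Big|=O(\log^2n).$$

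LEMMA 3.1. *There are independent copies $\omega_i$ of $B$ such that $B_n(t)=n^{-1/3}\sum_{i\le n}\omega_i(n^{-1/3}t)$, which has the law of $B$, satisfies with probability one*

$$\sup_{|t|\le\log n}|Z_n(t)-B_n(t)-Q(t)|=O(n^{-1/7}).\tag{3.2}$$

PROOF. We have $0<F(L)<F(R)<1$. For $t$ in a small fixed neighborhood of zero, let $\omega_i(t)$ have the independent coordinates

$$\xi_i(F(L)+vt)-\xi_i(F(L))\quad\text{and}\quad\xi_i(F(R))-\xi_i(F(R)+vt).$$

Extend $\omega_i$ to the line by independent increments. For $|x|\le r$ we have $F(L+x)=F(L)+vx+O(r^2)$, and similarly at $R$. By Gaussian tail bounds and Borel–Cantelli, the error from this change of time is $O(r(n\log n)^{1/2})$. So is the increment of the term containing $\sum\xi_i(1)$. After division by $n^{1/3}$ these are $O(n^{-1/6}\log^{3/2}n)$. The mean of $Z_n$ is $Q+O(n^{2/3}r^3)$. ∎

Call $t$ a *left contact point* if $L+n^{-1/3}t$ minimizes $F_n(u-)-su$ on $(-\infty,M]$ for some $s>0$. These finitely many points mark where $F_n(\cdot-)$ touches its greatest convex minorant, from the first observation onward. Two consecutive ones are minimizers for a common $s$, and the minimizers move to the right as $s$ increases. *Right contact points* are defined symmetrically, with $R$ as origin.

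Let $\sigma_n\le\tau_n<\sigma_n'$ be the left contact points adjacent to $\tau_n$, and let $\rho_n$ be the first right contact point with $\rho_n\ge\tau_n$. Put $H=H_n=(\log\log n)^{1/3}$.

LEMMA 3.2. *With probability one, for large $n$, these points exist and the following statements hold.*

(a) *Both $\sigma_n$ and $\sigma_n'$ minimize $X_n(t)-z_nt$ for some $z_n$, and $\rho_n$ minimizes $Y_n(t)-z_n't$ for some $z_n'$. These five numbers and $\tau_n$ are at most $CH$ in absolute value.*

(b) *Every minimizer of $X_n$ is a left contact point, every minimizer of $Y_n$ is a right contact point, and all of them lie in $[-CH,CH]$.*

(c) *$n^{1/3}D_n^-=\tau_n-\sigma_n$, $\ n^{1/3}D_n^+=\rho_n-\tau_n$, and $\ n^{1/3}\eta_n=\max(-\sigma_n,\rho_n)$.*

*The statements about the left side remain true with $0$ and $D_n^0$ in place of $\tau_n$ and $D_n^-$.*

PROOF. On $t\ge0$, a coordinate of $B$ crosses the line $c+c't$, where $c,c'>0$, with probability $\exp(-2cc'/v)$. Apply this at $n=2^j$, and use Lévy's maximal inequality for the partial sums of the $\omega_i$ with $2^{j-1}<n\le2^j$. If $C$ is large, Borel–Cantelli gives, for large $n$,

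$$|B_n(t)|\le CH(H+|t|)\quad\text{for all }t.\tag{3.3}$$

Comparison with $t=0$ in (3.1) now gives $|\tau_n|\le CH$.

The average of $f$ over $[u,L]$ is at most $v-ar/3$ when $u\le L-r$. Its average over $[L,u]$ is at least $v+ar/3$ when $L+r\le u\le M$. By (2.4), the empirical averages obey the same bounds with $ar/4$. So let $|z|<(a/4)\log n$ and $s=v+zn^{-1/3}$. Then every minimizer of $F_n(u-)-su$ on $(-\infty,M]$ lies within $r$ of $L$, and these minimizers correspond exactly to those of $X_n(t)-zt$.

Comparing with $t=z/a$, and using (3.2) and (3.3), we find that such a minimizer satisfies

$$|t-z/a|\le C\{H(H+|z|)\}^{1/2}.$$

The choice $z=0$ gives (b) on the left. The choices $z=\pm C_1H$, with $C_1$ large, give contact points of size $O(H)$ on both sides of $\tau_n$. Monotonicity in $s$ then gives (a) on the left.

Let $s_n=v+z_nn^{-1/3}$, $S=L+n^{-1/3}\sigma_n$ and $S'=L+n^{-1/3}\sigma_n'$. For $s\le s_n$ and large $n$,

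$$e_n(L_n,s)\ge q_n(L_n)-s_n\varepsilon>0.$$

If $s<s_n$, all minimizers of $F_n(u-)-su$ on $(-\infty,M]$ are at most $S$, and $S\le L_n$. So $[\hat f_n>s]$ and $[f_n^*>s]$ have the same left end. If $s=s_n$, the first set begins at $S$, whereas $f_n^*\le s_n$ on $(-\infty,S')$. Thus $\hat f_n=f_n^*$ on $(-\infty,S)$ and $\hat f_n>f_n^*$ on $[S,S')$. The right side is symmetric, and (c) follows. The same argument applies to $g_{n,L}$. ∎

We shall need two subsequences. Fix $\beta>0$ and $0<\gamma<1$, and put

$$\delta=k^{-\beta},\qquad n_k=\lfloor\exp k^{1-\gamma}\rfloor,\qquad m_k=\lfloor\exp k^{1+\gamma}\rfloor,$$

$$\|g\|_k=\sup_{|t|,|u|\le\log k}\frac{|g(t)-g(u)|}{(|t-u|+\delta)^{1/2}}.$$

For $n_k\le n<n_{k+1}$, let $\kappa=(n/n_k)^{1/3}$ and $V_n(t)=\kappa B_n(\kappa t)$.

LEMMA 3.3. *There are independent copies $\tilde B_k$ of $B$ such that, with probability one, for large $k$,*

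$$\|B_{n_k}\|_k\le\log k,\qquad\max_{n_k\le n<n_{k+1}}\|V_n-B_{n_k}\|_k\le k^{-\gamma/3},\tag{3.4}$$

$$\sup_{|t|\le2\log k}|B_{m_k}(t)-\tilde B_k(t)|\le\exp(-k^\gamma/3).\tag{3.5}$$

PROOF. Take a grid of mesh $\delta$. Gaussian bounds for the oscillations in its cells and the increments between its points, which are polynomially many, give $\Pr[\|B\|_k>\log k]\le k^{-2}$ for large $k$. The processes

$$V_n(t)-B_{n_k}(t)=n_k^{-1/3}\sum_{n_k<i\le n}\omega_i(n_k^{-1/3}t)$$

are partial sums of independent symmetric terms. Their total has the law of $B$ multiplied by $O(k^{-\gamma/2})$. Lévy's inequality and Borel–Cantelli give (3.4).

Let $\tilde B_k$ be the part of $B_{m_k}$ coming from the indices $m_{k-1}<i\le m_k$, multiplied by $(1-m_{k-1}/m_k)^{-1/2}$. Then $B_{m_k}-\tilde B_k$ is a Brownian motion with variance $O(m_{k-1}/m_k)=O(\exp(-k^\gamma))$ per unit time. This gives (3.5). ∎

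**4. Lower bounds.** For a sequence $d_n\ge0$ write

$$\Gamma(d_n)=\liminf_{n\to\infty}\frac{\log(n^{1/3}d_n)}{\log\log n},\qquad\log0=-\infty.$$

THEOREM 4.1. *Under (2.1), with probability one,*

$$\Gamma(D_n^-)=\Gamma(D_n^+)=-3,\qquad\Gamma(D_n^-+D_n^+)=-1,\qquad\Gamma(\eta_n)=-\tfrac12,\qquad\Gamma(D_n^0)=-1.$$

*In particular, there are only finitely many $n$ for which the estimates agree on all of $(-\infty,L_n)$ or on all of $(R_n,\infty)$.*

By Lemma 3.2, $D_n^-$ is small when $X_n$, up to a linear term, and $X_n+Y_n$ have minima close together. The nearby increments of $Z_n$ must then lie almost in the wedge $\{x\ge0,\ x+y\ge0\}$. Each of the other widths has a cone of its own. In the following table, $\alpha$ is the angle of the cone and $\nu=\pi/(2\alpha)$. We put $\mu=2\nu-1$ if the location of the minima is free, and $\mu=2\nu$ if it must be near zero.

| $d_n$ | cone $K$ | $\alpha$ | $\nu$ | location | $\mu$ |
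|---|---|---|---|---|---|
| $D_n^-$ | $x\ge0,\ x+y\ge0$ | $3\pi/4$ | $2/3$ | free | $1/3$ |
| $D_n^-+D_n^+$ | $x\ge0,\ y\ge0$ | $\pi/2$ | $1$ | free | $1$ |
| $\eta_n$ | $x\ge0,\ y\ge0$ | $\pi/2$ | $1$ | zero | $2$ |
| $D_n^0$ | $x\ge0$ | $\pi$ | $1/2$ | zero | $1$ |

We shall prove that $\Gamma(d_n)=-1/\mu$ in each row. The result for $D_n^+$ follows by reflection.

We first recall that Brownian motion started at a fixed interior point of a wedge of angle $\alpha$ stays in it up to time $T$ with probability asymptotic to a positive multiple of $T^{-\pi/(2\alpha)}$ (Spitzer [12]; Bañuelos and Smits [1]). Let $\mathbf 1=(1,1)$. Write $\mathscr E(g)=\int|g'|^2d\lambda$ for the energy of an absolutely continuous path.

LEMMA 4.1. *Let $K$ be a cone in the table. Let $x_k=k^{-\beta/2+o(1)}$ and $T_k=k^{o(1)}$, and let $\chi_k$ be non-random planar paths with $\chi_k(0)=0$ and energy $o(\log k)$ on $[0,T_k]$. Then*

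$$\Pr[x_k\mathbf 1+B(t)+\chi_k(t)\in K\text{ for }0\le t\le T_k]=k^{-\beta\nu+o(1)}.$$

PROOF. For $\chi_k=0$ this follows by scaling. For any set $G$ of paths and any $q>1$, the Cameron–Martin formula and Hölder's inequality give

$$\Pr[B+\chi_k\in G]\le\Pr[B\in G]^{1/q}\exp\frac{\mathscr E(\chi_k)}{2v(q-1)}.$$

The same holds with the two probabilities interchanged. Let $k\to\infty$ and then $q\downarrow1$. ∎

PROOF OF THEOREM 4.1. *We first show that $\Gamma(d_n)\ge-1/\mu$.* Suppose that $k$ is large, $n_k\le n<n_{k+1}$, and $n^{1/3}D_n^-\le\delta$. Choose $t_0\in\delta\mathbb Z$ within $\delta$ of $\tau_n/\kappa$. Then $|\sigma_n/\kappa-t_0|\le2\delta$ and $|t_0|\le C(\log k)^{1/3}$.

Write $V_n=(V^1,V^2)$. In the range concerned, $z_n$ and the derivative of $Q$ are $O(H)$, and the errors in (3.1) and (3.2) are $o(\delta)$. The minimizing properties of $\sigma_n$ and $\tau_n$ therefore give, for $|u|\le1$,

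$$V^1(t_0+u)-V^1(\sigma_n/\kappa)\ge-CH(|u|+\delta),$$

$$(V^1+V^2)(t_0+u)-(V^1+V^2)(\tau_n/\kappa)\ge-CH(|u|+\delta).$$

By (3.4), replacing $\sigma_n/\kappa$ and $\tau_n/\kappa$ by $t_0$ changes the left sides by at most $C\delta^{1/2}\log k$. Replacing $V_n$ by $B_{n_k}$ then changes them by at most $Ck^{-\gamma/3}(|u|+\delta)^{1/2}$. Hence

$$B_{n_k}(t_0+u)-B_{n_k}(t_0)+C\{\delta^{1/2}\log k+\chi(u)\}\mathbf 1\in K,\qquad|u|\le1,\tag{4.1}$$

where

$$\chi(u)=(\log k)^{1/3}|u|+k^{-\gamma/3}\{(|u|+\delta)^{1/2}-\delta^{1/2}\}.$$

The other rows also lead to (4.1), each with its own cone. If $n^{1/3}(D_n^-+D_n^+)\le\delta$, use $\rho_n$ and $V^2$ in place of $\tau_n$ and $V^1+V^2$. If $n^{1/3}\eta_n\le\delta$, then $-\delta\le\sigma_n\le\rho_n\le\delta$, and the same argument applies with $t_0=0$. If $n^{1/3}D_n^0\le\delta$, use the first inequality alone, with $t_0=0$.

The event (4.1) involves only the sample size $n_k$. The energy of $\chi$ on $[-1,1]$ is $O((\log k)^{2/3})$, and the increments on the two sides of $t_0$ are independent. By Lemma 4.1, (4.1) has probability $k^{-2\beta\nu+o(1)}$.

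There are $k^{\beta+o(1)}$ choices of $t_0$ when the location is free, and one otherwise. The union thus has probability at most $k^{-\beta\mu+o(1)}$, which is summable if $\beta>1/\mu$. In that case $n^{1/3}d_n>k^{-\beta}$ for all large $n$. Since $\log\log n\sim(1-\gamma)\log k$, we get $\Gamma(d_n)\ge-\beta/(1-\gamma)$. Let $\beta\downarrow1/\mu$ and $\gamma\downarrow0$.

*We now show that $\Gamma(d_n)\le-1/\mu$.* Let $\varphi$ be piecewise linear on $[-1,1]$, with values $1,-1,0,2,1$ at $-1,-\frac12,0,\frac12,1$. Notice that $\varphi(u)+\varphi(-u)=2|u|$. Put $Z=\tilde B_k+Q$, and for $t_0\in[0,1]$ put

$$U(u)=\delta^{-1/2}\{Z(t_0+\delta u)-Z(t_0)\}.$$

Let $E_k(t_0)$ be the event that

(i) $|U(u)-(\varphi(u),\varphi(-u))|<1/20$ for $|u|\le1$;

(ii) $U(u)-U(1)+\frac12\mathbf 1\in K$ for $1\le u\le\delta^{-1}\log k$;

(iii) $U(-u)-U(-1)+\frac12\mathbf 1\in K$ for $1\le u\le\delta^{-1}\log k$.

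The three conditions are independent. On $[-1,1]$, $U$ is a copy of $B$ plus a drift of size $O(\delta^{1/2})$, so the probability of (i) is bounded away from zero.

As time moves a distance $w$ outward from $t_0\pm\delta$, each coordinate of $Q$ falls by at most $(a+b)\min(w,1)$. Adding a vector with non-negative coordinates preserves membership in $K$. Thus Lemma 4.1, with the drift $-(a+b)\min(w,1)\mathbf 1$, bounds the probabilities of (ii) and (iii) from below. Uniformly in $t_0$,

$$\Pr E_k(t_0)\ge k^{-2\beta\nu+o(1)}.$$

On $E_k(t_0)$ we have $U(u)\in0.45\cdot\mathbf 1+K$ for $1\le|u|\le\delta^{-1}\log k$. So the first coordinate of $Z$ attains its minimum over $[-1,2]$ only in $(t_0-\delta,t_0+\delta)$. The events $E_k(t_0)$ with $t_0\in2\delta\mathbb Z\cap[0,1]$ are therefore disjoint. Let $E_k$ be their union if the location is free, and let $E_k=E_k(0)$ otherwise. Then $\Pr E_k\ge k^{-\beta\mu+o(1)}$. The $E_k$ are independent, so for $\beta<1/\mu$ infinitely many of them occur, with probability one.

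Suppose that $E_k(t_0)$ occurs, $k$ is large and $n=m_k$. By (3.2) and (3.5), $Z_n-Z=o(\delta^{1/2})$ uniformly on $|t-t_0|\le\log k$. By Lemma 3.2, this range contains $\tau_n$ and the minimizers of $X_n$ and $Y_n$. In the coordinate $u=(t-t_0)/\delta$ we can now locate these points.

In all four rows, $X_n$ is minimized in $(-0.6,-0.4)$, so this interval contains a left contact point. In the first three rows, (3.1) places $\tau_n$ in $(-0.1,0.1)$. In the second and third rows, $Y_n$ is minimized in $(0.4,0.6)$, which thus contains a right contact point. Recalling that $t_0=0$ in the last two rows, we get $n^{1/3}d_n\le2\delta$ in every case from Lemma 3.2(c). Hence $\Gamma(d_n)\le-\beta/(1+\gamma)$. Let $\beta\uparrow1/\mu$ and $\gamma\downarrow0$. ∎

**5. A law of the iterated logarithm.** A large value of $\eta_n$ can come from a displaced modal interval or from a long step of $f_n^*$ beside it. We must find the best combination of the two.

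The first lemma is a version of Strassen's law; compare Mason [10] and its use in [6]. We use Schilder's theorem (see [8]): on a bounded time interval, $x^{-1/2}B$ satisfies the large deviation principle in the uniform norm as $x\to\infty$, with speed $x$ and rate $\mathscr E(g)/(2v)$.

LEMMA 5.1. *With probability one, the functions $G_n(t)=H^{-2}B_n(Ht)$ are relatively compact for locally uniform convergence, and their set of limit points is*

$$\mathscr S=\{g:g(0)=0,\ \mathscr E(g)\le2v\}.$$

PROOF. The process $G_n$ has the law of $(\log\log n)^{-1/2}B$. Fix a bounded time interval, a number $\theta>0$, and $g\in\mathscr S$ with $\mathscr E(g)<2v$. For some $c>0$ and large $n$, Schilder's theorem gives

$$\Pr[\operatorname{dist}(G_n,\mathscr S)\ge\theta]\le(\log n)^{-1-c},\qquad\Pr[\operatorname{dist}(G_n,g)<\theta]\ge(\log n)^{-1+c}.$$

Take $\gamma$ small. The first bound is summable along $n_k$. Since $\kappa\to1$ and $H_n/H_{n_k}\to1$, (3.4) and the equicontinuity of $\mathscr S$ extend the conclusion to all $n$. The second bound is not summable along $m_k$. Applying it to the independent processes $\tilde B_k$ and using (3.5), we see that $g$ is a limit point. Finally, $\mathscr S$ is compact, and countably many such $g$ are dense in it. ∎

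LEMMA 5.2. *Let $(x,y)=g+Q$ with $\mathscr E(g)<\infty$. Suppose that $\sigma\le\tau\le\sigma'$, that $\tau$ minimizes $x+y$, and that $\sigma$ and $\sigma'$ both minimize $x(t)-zt$ for some $z$. Put $d=\tau-\sigma$ and $u=\max(-\tau,0)$. Then*

$$\mathscr E(g)\ge J(d,u):=a^2d^3/12+(a+b)^2u^3/6.$$

PROOF. Let $\phi(t)=c-\min(t,\tau)$ on $[\sigma,\sigma']$ and $\phi=0$ elsewhere, with $c\le\tau$ chosen so that $\int\phi=0$. Let $\psi(t)=-t$ on $[-u,0]$ and $\psi=0$ elsewhere. Since $\phi\le0$ on $[\tau,\infty)$, we have $\phi\psi\le0$. Integration by parts gives

$$\int x'\phi=\int_\sigma^\tau\{x(t)-x(\sigma)-z(t-\sigma)\}\,dt\ge0,$$

$$\int(x+y)'\psi=\int_{-u}^0\{(x+y)(t)-(x+y)(\tau)\}\,dt\ge0.$$

On $[\sigma,\sigma']$ we have $t=c-\phi(t)+(t-\tau)^+$, so $-\int t\phi\ge\int\phi^2$. With $g=(g_1,g_2)$ it follows that

$$\int g_1'\phi\ge a\int\phi^2,\qquad\int(g_1'+g_2')\psi\ge(a+b)\int\psi^2.$$

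Put

$$w=(a\phi,0)+\tfrac12(a+b)\psi\mathbf 1,\qquad N=a^2\int\phi^2+\tfrac12(a+b)^2\int\psi^2.$$

Then $\int g'\cdot w\ge N\ge\int|w|^2$, and so

$$\mathscr E(g)\ge2\int g'\cdot w-\int|w|^2\ge N.$$

Since $\int\phi^2\ge\int_\sigma^\tau(c-t)^2dt\ge d^3/12$ and $\int\psi^2=u^3/3$, the lemma follows. ∎

THEOREM 5.1. *Under (2.1), with probability one,*

$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/3}\eta_n=(12v)^{1/3}\Big(\frac{\sqrt2}{\min(a,b)}+\frac1{a+b}\Big)^{2/3},$$

$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/3}D_n^-=\Big(\frac{24v}{a^2}\Big)^{1/3}.$$

*The second formula holds for $D_n^+$ with $b$ in place of $a$.*

PROOF. Subject to $d,u\ge0$ and $J(d,u)\le2v$, the maximum of $d$ is $(24v/a^2)^{1/3}$. By Hölder's inequality and its case of equality, the maximum of $d+u$ is

$$(12v)^{1/3}\{\sqrt2/a+1/(a+b)\}^{2/3}.$$

By Lemma 3.2(c) and reflection, it suffices to show that these two numbers are the upper limits of $(\tau_n-\sigma_n)/H$ and $-\sigma_n/H$.

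By Lemmas 3.2 and 5.1, every subsequence has a further subsequence along which $G_n\to g\in\mathscr S$ and $(\sigma_n,\tau_n,\sigma_n',z_n)/H\to(\sigma,\tau,\sigma',z)$. By (3.1) and (3.2), these limits satisfy the hypotheses of Lemma 5.2. As $-\sigma\le d+u$, both upper bounds follow.

Conversely, take $d,u>0$ with $J(d,u)<2v$. Define $(x,y)$ to vanish at zero and to have derivative $Q'$, except that

$$x'(t)=-a(u+d/2)\ \text{ on }[-u-d,-u],\qquad x'(t)=-y'(t)=(a-b)t/2\ \text{ on }[-u,0].$$

Then $(x,y)-Q$ has energy $J(d,u)$. The function $x$ is linear on $[-u-d,-u]$, and $x+y$ decreases strictly up to $-u$ and is non-decreasing afterwards.

We perturb this path slightly. For small $\theta>0$, add $\theta(t+u+d)(-u-t)$ to $x$ on $[-u-d,-u]$, and subtract $C(\theta-|t+u+\theta|)^+$ from $y$, with $C$ large and fixed. The energy changes by $O(\theta)$, so $g=(x,y)-Q$ belongs to $\mathscr S$. Now $x$ is strictly concave on $[-u-d,-u]$, and $x+y$ has the unique minimizer $-u-\theta$.

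Choose a subsequence as above along which $G_n$ tends to this $g$. Then $\tau=-u-\theta$. The point $\sigma\le\tau$ minimizes $x(t)-zt$, so it cannot lie in $(-u-d,-u)$. Thus $-\sigma\ge d+u$ and $\tau-\sigma\ge d-\theta$. Letting $\theta\downarrow0$ and optimizing over $d$ and $u$ completes the proof. ∎

We turn last to Theorem 2.1 of [14], which gives $\hat f_n(x)$ and $f_n^*(x)$ the same asymptotic distribution at each fixed $x\notin[L,R]$.

COROLLARY 5.1. *Assume (2.1), and let $x_n<L$ be non-random. If $n^{1/3}(L-x_n)\to\infty$, then $\Pr[\hat f_n(x_n)=f_n^*(x_n)]\to1$. If $n^{1/3}(L-x_n)$ is bounded, then $f_n^*(x_n)\to v$ with probability one, whereas*

$$\liminf_{n\to\infty}\Pr[\hat f_n(x_n)>c]>0\qquad\text{for every }c\in(v,p/\varepsilon).$$

PROOF. After (3.3), the proof of Lemma 3.2 uses only that inequality and $1\le H=o(\log n)$. We may therefore replace $H$ by $1+\sup_t|B_n(t)|/(1+|t|)$, which is $O(H^2)$ and has a law not depending on $n$. Thus $\sigma_n$ is bounded in probability, and the first assertion follows.

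Now let $n^{1/3}(L-x_n)\le T$. For large $n$, the local coordinate of $x_n$ lies between the contact points for $z=\pm C_1H$, so $f_n^*(x_n)\to v$. Let $W$ be the sum of the coordinates of $B_n+Q$. The event

$$W(-T-1)<\inf_{t\ge-T}W(t)-1$$

has a probability which does not depend on $n$. This probability is positive, because the increment over $[-T-1,-T]$ is normal and independent of the path on $[-T,\infty)$. On this event, apart from a set of probability tending to zero, (3.1) and (3.2) give $\tau_n<-T$ and $x_n\in[L_n,R_n]$. Then $\hat f_n(x_n)\ge q_n(L_n)/\varepsilon$, which tends to $p/\varepsilon$. ∎

Theorem 4.1 determines the exponents only. It does not decide, for example, whether $D_n^-<n^{-1/3}(\log n)^{-3}$ infinitely often, which would require an integral test.

## REFERENCES

[1] Bañuelos, R. and Smits, R. G. (1997). Brownian motion in cones. *Probab. Theory Related Fields* **108** 299–319.

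[2] Bickel, P. J. and Fan, J. (1996). Some problems on the estimation of unimodal densities. *Statist. Sinica* **6** 23–45.

[3] Birgé, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.* **25** 970–981.

[4] Cator, E. A. (2012). Local maxima of two dependent Brownian motions never coincide. arXiv:1207.2653.

[5] Chernoff, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* **16** 31–41.

[6] Dümbgen, L., Wellner, J. A. and Wolff, M. (2016). A law of the iterated logarithm for Grenander's estimator. *Stochastic Process. Appl.* **126** 3854–3864.

[7] Evans, S. N. (1985). On the Hausdorff dimension of Brownian cone points. *Math. Proc. Cambridge Philos. Soc.* **98** 343–353.

[8] Freidlin, M. I. and Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems.* Springer, New York.

[9] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

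[10] Mason, D. M. (1988). A strong invariance theorem for the tail empirical process. *Ann. Inst. H. Poincaré Probab. Statist.* **24** 491–506.

[11] Polonik, W. (1998). The silhouette, concentration functions and ML-density estimation under order restrictions. *Ann. Statist.* **26** 1857–1877.

[12] Spitzer, F. (1958). Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* **87** 187–197.

[13] Wegman, E. J. (1970). Maximum likelihood estimation of a unimodal density function. *Ann. Math. Statist.* **41** 457–471.

[14] Wegman, E. J. (1970). Maximum likelihood estimation of a unimodal density, II. *Ann. Math. Statist.* **41** 2169–2174.
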